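# Persistence of false alarms in sequential detection using extreme eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a false alarm can last when the largest or the smallest eigenvalue of a sliding-window sample covariance matrix is compared with a threshold. The data are white Gaussian. The dimension $p$ and window length $w$ grow with $p/w\to\gamma$ ($\gamma<1$ for the smallest eigenvalue), and the threshold $b$ is fixed outside the limiting spectrum. All results hold up to factors $e^{o(w)}$. We prove a chain inequality for any fixed number of windows with spacings proportional to $w$: the probability that all of them alarm is at most what it would be if the alarms formed a Markov chain. We also compute the transition probabilities. It follows that an alarm survives $n\asymp w$ further steps with probability at most $\big(2\sqrt b/(b+1-\gamma)\big)^n$, and this constant is sharp as $n/w\to0$. We also determine exactly when repeated alarms are as rare as independent ones.

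## I. Introduction

A monitoring system often waits for an alarm to persist, or to repeat, before acting on it. With a sliding window the value of such a confirmation is unclear, because the samples that caused the first alarm are still in the window. We study this question for the procedures of Xie and Xie [1], which detect low-rank covariance changes through extreme eigenvalues. How likely is a false alarm to last, and how many samples may two windows share before a second alarm stops being fresh evidence?

The analyses in [1], [2] approximate the time to the first alarm using the correlation of nearby windows. For overlapping samples, joint fluctuations of linear spectral statistics are given in [3], and eigenvector overlaps in [4]. For nested matrices, the decorrelation of extreme eigenvalues near the spectral edge is studied in [5], [6]. At the large deviation scale, the closest work is that of Donati-Martin and Maïda [7] on the top eigenvalue of Hermitian Brownian motion, and that of Guionnet and Maïda [8] and Mergny and Potters [9] on sums of two matrices. The spectrum in [7] is a Markov process. A sliding window lacks this structure, since earlier windows carry information about the samples that are about to leave.

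We show that this information cannot help a false alarm to continue, at exponential order. The proof rotates the samples inside the current window, leaving its covariance matrix unchanged and essentially preserving all earlier alarms. Together with an exact two-window exponent, this bounds the duration of a false alarm and identifies a critical overlap for confirmations. Tilting by spherical integrals is taken from [8], [10], and their asymptotics from [11]. The comparison with a Markov chain was suggested by Gordon's Gaussian inequality [12], which is not used in the proof.

Section II defines the procedures, Section III states the results, and Section IV evaluates the formulas. Proofs follow the references.

## II. Setup and detection procedures

There is no change-point: $x_1,x_2,\dots$ are i.i.d. $\mathcal N(0,I_p)$. Let
$$\widehat\Sigma_{t-w,t}=\frac1w\sum_{i=t-w+1}^t x_ix_i^\top .$$
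Throughout, $w\to\infty$, $p/w\to\gamma\in(0,\infty)$, and the threshold $b$ is fixed.

### A. Largest eigenvalue procedure

The alarm event is $\mathcal A_t=\{\lambda_{\max}(\widehat\Sigma_{t-w,t})\ge b\}$, where $b>(1+\sqrt\gamma)^2$. The first alarm time is $T_1$.

### B. Smallest eigenvalue procedure

Here $\gamma<1$ and $\mathcal A_t=\{\lambda_{\min}(\widehat\Sigma_{t-w,t})\le b\}$, where $0<b<(1-\sqrt\gamma)^2$. The first alarm time is $T_2$. Our $b$ is the reciprocal of the threshold used for $T_2$ in [1].

### C. Signal strength associated with a threshold

In both cases there is a unique $\theta$ with
$$b=(1+\theta)(1+\gamma/\theta),\qquad |\theta|>\sqrt\gamma .$$
It is positive for $T_1$ and lies in $(-1,0)$ for $T_2$. A population eigenvalue $1+\theta$ produces a sample eigenvalue at $b$ [13]. Such a spike separates from the noise only when there are more than $p/\theta^2$ samples. This is the minimum window length in [1], and it reappears below in a different role.

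## III. Theoretical analysis

Every statement applies to both procedures, under the assumptions of Section II, unless one procedure is named.

### A. Background on a single window

It is known (see, e.g., [14]) that $\mathbb P(\mathcal A_t)=\exp\{-\frac w2I(b)+o(w)\}$, where
$$I(b)=\theta-\frac\gamma\theta-(1-\gamma)\log\frac{1+\theta}{1+\gamma/\theta}-\gamma\log\frac{\theta^2}{\gamma}.$$

### B. Two overlapping windows

Let $\rho\in(0,1)$ be the overlap fraction and $d=1-\rho$. For $0<y<b$, define
$$h(y)=b-y-d+(1-\gamma)\log b-(\rho-\gamma)\log y+\rho\log\rho-2d\log\frac{b-y}{d}.$$
The variable $y$ represents the extreme eigenvalue contributed by the shared samples. Put
$$\bar y=\begin{cases}(1+\theta)(\rho+\gamma/\theta),&\rho\theta^2\le\gamma,\\ (\sqrt\rho+\operatorname{sgn}(\theta)\sqrt\gamma)^2,&\rho\theta^2\ge\gamma .\end{cases}$$
Let $\mathcal Y$ be the set of $y\in(0,b)$ with $y\ge\bar y$ for $T_1$, or with $y\le\bar y$ for $T_2$. With $\inf\emptyset=\infty$, set
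$$H(\rho,b)=\min\Big\{I(b),\ \inf_{y\in\mathcal Y}h(y)\Big\}.$$
Evaluating $H$ only requires solving a quadratic equation, since
$$y(b-y)h'(y)=2dy-(y+\rho-\gamma)(b-y).\tag{1}$$

**Proposition 1 (Two-window exponent).** *If $n/w\to1-\rho$, then*
$$\mathbb P(\mathcal A_{t+n}\mid\mathcal A_t)=\exp\{-\tfrac w2H(\rho,b)+o(w)\}.$$

**Proposition 2 (Critical overlap).** *There is $\rho_c\in[0,\gamma/\theta^2]$ such that $H(\rho,b)=I(b)$ exactly when $\rho\le\rho_c$. For $T_2$, $\rho_c=\gamma/\theta^2$. For $T_1$, $\rho_c=\gamma/\theta^2$ if and only if*
$$\theta^2(\theta-1)\le\gamma(1+3\theta),\tag{2}$$
*and $\rho_c=0$ for all sufficiently large $b$.*

*Remark:* An overlap of $\gamma/\theta^2$ amounts to $p/\theta^2$ shared samples. So for $T_2$, and for $T_1$ under (2), two alarms are independent at exponential order exactly when the shared block is too short to reveal a spike of strength $\theta$. Intuitively, this fails at high thresholds because one very large shared sample can trigger both windows.

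### C. Any number of windows

**Proposition 3 (Chain inequality).** *Fix $m\ge2$. Let $t_1<\dots<t_m$ satisfy $(t_{k+1}-t_k)/w\to1-\rho_k$, with $\rho_k\in(0,1)$. Then*
$$\mathbb P\Big(\bigcap_{k=1}^m\mathcal A_{t_k}\Big)\le e^{o(w)}\,\mathbb P(\mathcal A_{t_1})\prod_{k=1}^{m-1}\mathbb P(\mathcal A_{t_{k+1}}\mid\mathcal A_{t_k}).\tag{3}$$
*Moreover, the left side equals $\mathbb P(\mathcal A_{t_1})^me^{o(w)}$ if and only if $\rho_k\le\rho_c$ for every $k$.*

There is no restriction on how many of the $m$ windows contain a given sample.

### D. Duration of a false alarm

Define
$$r=\frac{2\sqrt b}{b+1-\gamma}\in(0,1).$$

**Proposition 4 (Persistence).** *Let $n/w\to L\in(0,\infty)$ and $P_n=\mathbb P(\mathcal A_{t+1}\cap\dots\cap\mathcal A_{t+n}\mid\mathcal A_t)$. Then*
$$\limsup\tfrac1n\log P_n\le\log r .$$
*There are $C,L_0>0$, depending only on $b$ and $\gamma$, such that for $L\le L_0$,*
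$$\liminf\tfrac1n\log P_n\ge\log r-CL .$$

*Remark:* If $b$ is at a small distance $\varepsilon$ from the edge, then $I(b)\asymp\varepsilon^{3/2}$, whereas $-\log r\asymp\varepsilon$. Fix any $L$ and $m$. For thresholds close enough to the edge, one alarm lasting $Lw$ steps is therefore rarer than alarms in $m$ given disjoint windows.

### E. Average run length (ARL) with confirmation

**Corollary 1.** *Let $T$ be $T_1$ or $T_2$.*

*(a) Fix $m\ge2$ and let $n/w\to1-\rho\in(0,1)$. Let $T'$ stop once $m$ windows at spacing $n$ have all alarmed. Then $\log\mathbb ET'=m\log\mathbb ET+o(w)$ if and only if $\rho\le\rho_c$.*

*(b) Let $n/w\to L\in(0,\infty)$, and let $T''$ stop after $n+1$ consecutive alarms. Then $\mathbb ET''\ge r^{-n}e^{-o(w)}\,\mathbb ET$.*

## IV. Numerical examples

The table evaluates the limiting formulas; it is not a simulation. The first two rows use the thresholds reported in [1] for $p=10$, $w=200$ and ARL 5,000 and 50,000.

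| Procedure | $\gamma$ | $b$ | $\theta$ | $\rho_c$ | $r$ |
|---|---|---|---|---|---|
| $T_1$ | 0.05 | 1.633 | 0.479 | 0.218 | 0.9895 |
| $T_1$ | 0.05 | 1.722 | 0.587 | 0.145 | 0.9822 |
| $T_1$ | 1 | 4.05 | 1.25 | 0.64 | 0.9938 |
| $T_1$ | 1 | 4.5 | 2 | 0.25 | 0.9428 |
| $T_2$ | 0.25 | 0.225 | −0.625 | 0.64 | 0.9730 |

The persistence bound need not be attained at a fixed $L$. In the fourth row with $L=3/4$, the two end windows alone give the exponent $I(b)\approx0.114$, while $-2L\log r\approx0.088$. We do not determine the exact exponent for fixed $L$, or the subexponential factors.

## Proofs

### Notation

Put $\eta=1$ and $\lambda=\lambda_{\max}$ for $T_1$. Put $\eta=-1$ and $\lambda=\lambda_{\min}$ for $T_2$. Write $a\preceq a'$ for $\eta a\le\eta a'$, so that an alarm is always the event $\lambda\succeq b$.

A *block* is an interval $J$ of indices with $|J|/w\to s\in(0,1]$, and $W_J=w^{-1}\sum_{i\in J}x_ix_i^\top$. Call $s$ *regular* if $\eta=1$ or $s>\gamma$. Its *levels* are then the numbers $z>0$ with $z\succeq e_s:=(\sqrt s+\eta\sqrt\gamma)^2$. An irregular $s$ has the single level $0$, and we set $I_s(0)=0$.

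For regular $s$, a level $z$, and positive $v\succ1$, let
$$\zeta_s(v)=sv+\frac{\gamma v}{v-1},\qquad f_{s,z}(v)=\frac zv+s\log v+\gamma\log\Big|1-\frac1v\Big| .$$
Then $f_{s,z}'(v)=(\zeta_s(v)-z)/v^2$. The equation $\zeta_s(v)=z$ has positive roots $A=A_s(z)$ and $B=B_s(z)$, with $1\prec A\preceq1+\eta\sqrt{\gamma/s}\preceq B$. They satisfy
$$AB=\frac zs,\qquad (A-1)(B-1)=\frac\gamma s,\qquad \frac1A+\frac1B=1+\frac{s-\gamma}z,\tag{4}$$
$$\zeta_s(v)\preceq z\iff A\preceq v\preceq B.\tag{5}$$
Let $\alpha_s(z)=f_{s,z}(A)$, $\beta_s(z)=f_{s,z}(B)$ and $I_s=\alpha_s-\beta_s$. Then $I_1=I$, $B_1(b)=1+\theta$, and
$$\partial_zI_s=1/A-1/B,\qquad \partial_sI_s=\log(A/B).\tag{6}$$
In particular, $I_s$ vanishes at $e_s$ and is strictly increasing in the order $\preceq$.

Let $\mu_s$ be the Marchenko–Pastur limit of the spectral measure of $W_J$. Let $N_J(z)$ be the event that $|\lambda(W_J)-z|<\delta$, that $\|W_J\|\le R$, and that the spectral measure is within $\delta$ of $\mu_s$ in bounded Lipschitz distance. In estimates involving these events, $o(1)$ tends to zero as $w\to\infty$ and then $\delta\to0$, with $R$ large and fixed.

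Three kinds of event are negligible at exponential order.

- A fixed deviation of the spectral measure has probability at most $e^{-cw^2}$ [15].
- The event $\|W_J\|>R$ has probability at most $e^{-C(R)w}$, where $C(R)\to\infty$.
- For $s>\gamma$, a net on the sphere gives $\mathbb P(\lambda_{\min}(W_J)\le\epsilon^2,\|W_J\|\le R)\le C_R^w\epsilon^{|J|-p}$, whose exponential rate is unbounded as $\epsilon\to0$.

By compactness, it therefore suffices to prove exponential upper bounds after intersecting with $N_J(z)$, for each level $z$. The same applies to finitely many blocks at once. We call this *localization*.

### Two likelihood ratios

Let $u$ be uniform on the unit sphere. For positive $v\succeq1$, and for $\kappa\succeq0$ with $\kappa>-s$, define
$$\Phi_J^v=v^{-|J|/2}\,\mathbb E_u e^{\frac w2(1-1/v)u^\top W_Ju},\qquad \Psi_J^\kappa=\frac{\mathbb E_u(u^\top W_Ju)^{\kappa w/2}}{\mathbb E(\chi^2_{|J|}/w)^{\kappa w/2}}.$$
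Both have mean one, and $\mathbb E[\Phi_J^v\mid x_i,\,i\in Q]=\Phi_Q^v$ for $Q\subset J$. For irregular $s$ we use only $\kappa=0$. Put
$$g_{s,z}(\kappa)=(s+\kappa)\Big(1+\log\frac z{s+\kappa}\Big)+\kappa\log|\kappa|-(\gamma+\kappa)\log|\gamma+\kappa|+\gamma\log\gamma .$$
By (4), $g_{s,z}(s(A-1))=\beta_s(z)$ and $g_{s,z}(s(B-1))=\alpha_s(z)$.

**Lemma 1.** *Uniformly on $N_J(z)$, and locally uniformly in $v$,*
$$\tfrac2w\log\Phi_J^v=\phi_s(v,z)+o(1),\qquad \tfrac2w\log\Psi_J^\kappa=\psi_s(\kappa,z)+o(1).$$
*For irregular $s$ both limits are zero. For regular $s$,*
$$\phi_s=\begin{cases}0,&v\preceq A,\\ \alpha_s(z)-f_{s,z}(v),&v\succeq A,\end{cases}\qquad \psi_s=\begin{cases}0,&s+\kappa\preceq sA,\\ g_{s,z}(\kappa)-\beta_s(z),&s+\kappa\succeq sA.\end{cases}$$

*Proof.* We use [11, Theorem 1.6] in differentiated form. Suppose real symmetric $p\times p$ matrices $M$ have a limiting spectral measure $\mu$, and their extreme eigenvalues converge to finite limits $z_-$ and $z_+$. Let $G(z)=\int(z-x)^{-1}d\mu(x)$, with $G(z_\pm)$ taken as limits from outside. Then $\frac2p\log\mathbb E_ue^{pa\,u^\top Mu/2}$ converges to a $C^1$ function of $a\in\mathbb R$ that vanishes at zero. Its derivative is the $R$-transform of $\mu$ on $[G(z_-),G(z_+)]$, is $z_+-1/a$ to the right of this interval, and is $z_--1/a$ to the left.

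By passing to subsequences, it suffices to treat deterministic matrices as above, with $\mu=\mu_s$ and $\lambda(M)\to z$. Local uniformity in $v$ follows from the norm bound. The $R$-transform of $\mu_s$ is $s/(1-\gamma a)$, and $\gamma G(z)=1-1/A$. Thus the limit of $\frac2w\log\mathbb E_ue^{w\tau u^\top Mu/2}$ has derivative
$$\frac s{1-\tau}\quad\text{for }0\preceq\tau\preceq1-\frac1A,\qquad z-\frac\gamma\tau\quad\text{for }\tau\succeq1-\frac1A .$$
Integrating up to $\tau=1-1/v$ gives $\phi_s$. For irregular $s$ we have $G(0-)=-\infty$, so only the first case occurs.

By the Gärtner–Ellis theorem, $S=u^\top Mu$ satisfies a large deviation principle at speed $w/2$. Its rate $K$ has $K(s)=0$ and
$$K'(S)=1-s/S\quad(s\preceq S\preceq sA),\qquad K'(S)=\gamma/(z-S)\quad(sA\preceq S\prec z).$$
By Varadhan's lemma, the numerator of $\Psi_J^\kappa$ has exponent $\sup_S[\kappa\log S-K(S)]$, and we may restrict to $S\succeq s$. There $SK'(S)$ is strictly increasing, so the maximizer $S^*$ is unique. It equals $s+\kappa$ when $s+\kappa\preceq sA$, and $z\kappa/(\gamma+\kappa)$ otherwise. The exponent of the denominator has derivative $\log(s+\kappa)$. Hence $\partial_\kappa\psi_s=\log(S^*/(s+\kappa))$, which integrates to the stated formula. ∎

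### The cost of one more alarm

**Lemma 2.** *Let $s$ be regular and let $z\succ e_s$ be a level.*

*(a) Let $F$ be an intersection of alarm events, and let $F^-$ be the same event computed from the last $p-1$ coordinates. If $\mathbb P(F^-)\ge e^{-Cw}$, then*
$$\mathbb P(F,\ \lambda(W_J)\succeq z)\ge\mathbb P(F^-)\,e^{-\frac w2I_s(z)-o(w)}.$$

*(b) We have $\mathbb P(\lambda(W_J)\succeq z)=e^{-\frac w2I_s(z)+o(w)}$ and $\mathbb P(N_J(z))\ge e^{-\frac w2I_s(z)-o(w)}$.*

*Proof.* (a) By interlacing, $F^-$ implies $F$ whatever the first coordinates are. Intersect $F^-$ with the events that $(W_J)_{11}\in[s/2,2s]$, that $\|W_J\|$ is bounded by a large constant, and that the spectral measure is within $\delta/2$ of $\mu_s$. The first event is independent of $F^-$, and the other two have negligible complements. So the intersection has probability at least $\mathbb P(F^-)/2$.

Multiply the first coordinates in $J$ by $\sqrt v$, obtaining $W_J^v$. On the intersection, $\lambda(W_J^v)$ is uniformly Lipschitz for $v$ between $1$ and $v_0=2^\eta z/s$. Also $\lambda(W_J^{v_0})\succeq z$, as the $(1,1)$ entry shows. Thus either $\lambda(W_J)\succeq z$ already, or, for some $v$ in a finite grid independent of $w$, the rescaled data lie in
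$$E=F\cap\{\lambda(W_J)\succeq z\}\cap N_J(z).$$
The event $E$ is rotation invariant, so the rescaled data lie in $E$ with probability $\mathbb E[1_E\Phi_J^v]$. Since $\max_v\phi_s(v,z)=\phi_s(B,z)=I_s(z)$, this is at most $\mathbb P(E)e^{\frac w2(I_s(z)+o(1))}$. Summing over the grid proves (a).

(b) The tail lower bound is (a) with trivial $F$. The upper bound follows from $\mathbb E\Phi_J^B=1$, Lemma 1 and localization. Subtracting the tail at $z+\eta\delta$ gives the last claim. ∎

### Moving mass inside a window

The next lemma replaces the Markov property.

**Lemma 3.** *Let $J$ be a block with $s=1$. Let $Q$ be a final segment of $J$, with $|Q|/w\to\rho\in(0,1)$. Suppose each of the blocks $J_1,\dots,J_{k-1}$ meets $J$ in an initial segment, possibly empty, and these segments cut $J$ into cells whose sizes tend to infinity. Put $F(b)=\bigcap_{q<k}\{\lambda(W_{J_q})\succeq b\}$. Then, for $\kappa\succeq0$ with $\kappa>-\rho$, and all large $w$,*
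$$\mathbb E\big[1_{F(b)\cap N_J(z)}\Psi_Q^\kappa\big]\le2\,\mathbb E\big[1_{F(b-\eta\delta)\cap N_J(z)}\Psi_J^\kappa\big].$$

*Proof.* By rotation invariance, fix $u$ to be the first coordinate direction. Let $X$ be the $p\times|J|$ data matrix and $\xi$ its first row. The two expectations are probabilities under which the law of $\xi$ is tilted by $\|\xi_Q\|^{\kappa w}$ and by $\|\xi\|^{\kappa w}$, respectively. All other entries keep their law.

Under either tilt, the norm $\|\xi\|$, the ratio $\|\xi_Q\|^2/\|\xi\|^2$, and the directions of $\xi_Q$ and $\xi_{J\setminus Q}$ are independent. Only the law of the ratio differs. It is a beta law, whose first parameter is $(|Q|+\kappa w)/2$ under the first tilt and $|Q|/2$ under the second. Beta laws are stochastically increasing in this parameter. We can therefore couple the two rows as $\xi,\xi'$ so that
$$\|\xi\|=\|\xi'\|,\qquad \|\xi_S\|\preceq\|\xi'_S\|\ \text{ for every initial segment }S.\tag{7}$$

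Fix such a pair, and let $C_1,\dots,C_l$ be the cells in order, so that $l\le k$. The conditional probabilities of our events depend on the first row only through its norm on each cell. By (7), the quantile coupling of the cell masses gives numbers $\pi_{ij}\ge0$, vanishing unless $j\preceq i$, with
$$\sum_j\pi_{ij}=\|\xi_{C_i}\|^2,\qquad \sum_i\pi_{ij}=\|\xi'_{C_j}\|^2 .$$

In each $\mathbb R^{C_i}$, choose orthonormal vectors $a_{i1},\dots,a_{il}$ with $\xi_{C_i}=\sum_j\sqrt{\pi_{ij}}\,a_{ij}$. In each $\mathbb R^{C_j}$, choose a uniformly random orthonormal frame $c_{1j},\dots,c_{lj}$ orthogonal to $a_{j1},\dots,a_{jl}$, independently of the remaining data. Let $O$ exchange $a_{ij}$ with $c_{ij}$ for all $j\preceq i$, and fix their orthogonal complement.

Replace $X$ by $XO$. The first row now has the cell norms of $\xi'$, and the other rows are still standard Gaussian given $O$. The matrix $W_J$ is unchanged. If $\Pi$ is the coordinate projection onto $J_q\cap J$, then
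$$O\Pi O-\Pi=\eta\sum(a_{ij}a_{ij}^\top-c_{ij}c_{ij}^\top),$$
where the sum is over pairs $j\preceq i$ with exactly one of $C_i,C_j$ inside $J_q$.

Let $u_q$ be a unit eigenvector for $\lambda(W_{J_q})$ before the replacement, and put $\omega_q=X^\top u_q/\sqrt w$. On $N_J(z)$ we have $\|\omega_q\|^2\le R$. Testing the new matrix against $u_q$ shows that $\eta\lambda(W_{J_q})$ decreases by at most $\sum_{i,j}\langle c_{ij},\omega_q\rangle^2$. Given the original data, this sum has mean at most
$$\frac{k^2R}{\min_j|C_j|-k}\to0 .$$
So data in $F(b)\cap N_J(z)$ are sent into $F(b-\eta\delta)\cap N_J(z)$ with conditional probability at least $1/2$. Averaging over the coupling finishes the proof. ∎

### Choosing the tilts

In the next lemma, $h,\mathcal Y,\bar y$ and $\theta$ are computed with $z$ in place of $b$. We write
$$A=A_1(z),\quad B=B_1(z),\quad A'=A_\rho(y),\quad B'=B_\rho(y),\quad \sigma=(z-y)/d .$$

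**Lemma 4.** *Let $z\succ e_1$ be a level.*

*(a) If $\rho\theta^2>\gamma$, then $H(\rho,z)<I(z)$.*

*(b) If $H(\rho,z)<I(z)$, the infimum of $h$ is attained at an interior point $y$ of $\mathcal Y$. At that point $A'\prec\sigma\prec B'$ and*
$$I_\rho(y)+2[\phi_1(\sigma,z)-\phi_\rho(\sigma,y)]=I(z)+H(\rho,z).$$

*(c) The function $H$ is continuous, and it is increasing in $z$ in the order $\preceq$.*

*(d) For every level $y$ of $\rho$, there are admissible $v$ and $\kappa$ with*
$$\phi_1(v,z)-\phi_\rho(v,y)\ge\tfrac12[H(\rho,z)+I(z)-I_\rho(y)],\tag{8}$$
$$\psi_\rho(\kappa,y)-\psi_1(\kappa,z)\ge\tfrac12[H(\rho,z)+I_\rho(y)-I(z)].\tag{9}$$

*Proof.* If $\rho$ is irregular, then $\bar y<0$, so $\mathcal Y$ is empty and $H=I$. In this case (d) holds with $v=B$ and $\kappa=0$. Assume from now on that $\rho$ is regular.

Call $(y,z)$ *linked* if $A'\preceq B$. By (5), this is equivalent to $y\succeq\bar y$. We will use
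$$\zeta_1(v)-z=\zeta_\rho(v)-y+d(v-\sigma),\qquad f_{1,z}(v)-f_{\rho,y}(v)=d(\sigma/v+\log v).\tag{10}$$
For $\sigma>0$, put
$$U=\alpha_1(z)-\alpha_\rho(y)-d(1+\log\sigma),\qquad D=\beta_1(z)-\beta_\rho(y)-d(1+\log\sigma).$$
From (4), $\alpha_s+\beta_s=z+s-\gamma+s\log(z/s)+\gamma\log(\gamma/z)$. Hence
$$U+D=h(y),\qquad U-D=I(z)-I_\rho(y),\qquad h'(y)=\frac2\sigma-\frac1{A'}-\frac1{B'}.\tag{11}$$
If $\sigma\succeq A'$, then (10) and (5) give $A\preceq A'$. In that case, for $v\succeq A'$,
$$\phi_1(v,z)-\phi_\rho(v,y)=\alpha_1(z)-\alpha_\rho(y)-d(\sigma/v+\log v).\tag{12}$$
When $\sigma>0$, this equals $U$ at $v=\sigma$.

(a) Here $B\succ1+\eta\sqrt{\gamma/\rho}$. So $y_0=\zeta_\rho(B)=z-dB$ is a level with $y_0\succ e_\rho$ and $B_\rho(y_0)=B$. The pair $(y_0,z)$ is linked and has $\sigma=B$, so $D=0$ by (10). Thus $h(y_0)=I(z)-I_\rho(y_0)<I(z)$.

(b) The function $h$ tends to infinity as $y\uparrow z$, and also as $y\downarrow0$ when $\eta=-1$. So the infimum is attained. It remains to exclude the endpoint $\bar y$.

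- If $\rho\theta^2\le\gamma$, then $\sigma=A'=B$ at $\bar y$. This gives $U=I(z)$ and $h(\bar y)=I(z)+I_\rho(\bar y)\ge I(z)$.
- If $\rho\theta^2>\gamma$, then at $\bar y$ the number $A'=B'$ lies strictly between $A$ and $B$. By (10), $\sigma\succ A'$, so $\eta h'(\bar y)<0$.

At an interior minimizer, (11) makes $\sigma$ the harmonic mean of $A'\ne B'$. The stated identity follows from (11) and (12).

(c) The functions $h$ and $\bar y$ are continuous, and the divergence noted in (b) is locally uniform. This gives continuity of $H$.

Suppose $H(\rho,z)<I(z)$. Vary $z$ and scale the minimizer $y$ in proportion. The derivative of $h$ along this variation is $d(\sigma-1)/z$, which has sign $\eta$. Hence $H(\rho,z')<H(\rho,z)$ for all nearby $z'\prec z$. The same is true if $H(\rho,z)=I(z)$, because $H\le I$. On any compact interval, $H$ can therefore attain its minimum only at the endpoint nearer the edge. This proves monotonicity.

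(d) If the pair is not linked, take $v=B$ and $\kappa=\rho(B'-1)$. By (4),
$$\kappa=\gamma/(A'-1)\preceq\gamma/(B-1)=A-1 .$$
The left sides of (8) and (9) are then $I(z)$ and $I_\rho(y)$. This suffices because $H\le I$.

Now let the pair be linked. When $\sigma>0$, (11) shows that $U$ and $D$ are at least the right sides of (8) and (9), respectively.

For (8) there are two cases.

- Suppose $\sigma\succeq A'$. If $\sigma>0$, take $v=\sigma$ in (12). Otherwise $\eta=-1$, and (12) tends to infinity as $v\downarrow0$.
- Suppose $\sigma\prec A'$. Then $z_0=y+dA'=\zeta_1(A')\succ z$. Since $A'\preceq B$, (5) forces $A'\prec A$, so $A'=A_1(z_0)$. The pair $(y,z_0)$ is linked and has $U=0$. Hence $H(\rho,z_0)+I(z_0)-I_\rho(y)\le0$. By monotonicity, (8) holds with $v=1$.

For (9) there are also two cases.

- Suppose $\sigma\preceq B$. Then $B\preceq B'$ by (10) and (5). If $\sigma>0$, take $\kappa=y/\sigma-\rho=z/\sigma-1$. By (4), $1+\kappa\succeq A$ and $\rho+\kappa\succeq\rho A'$, so the left side of (9) equals $D$. If $\sigma\le0$, then $\eta=1$. For large $\kappa$ the left side has derivative at least $\log\frac{1+\kappa}{\rho+\kappa}$, so it tends to infinity.
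- Suppose $\sigma\succ B$. Then $y_0=\zeta_\rho(B)\succ y$. Since $A'\preceq B$, (5) forces $B\succ B'$. As in (a), $(y_0,z)$ is linked and has $D=0$. Since $I_\rho(y_0)\ge I_\rho(y)$, (9) holds with $\kappa=0$. ∎

### The upper bound in Propositions 1 and 3

We show that
$$\limsup\frac2w\log\mathbb P\Big(\bigcap_{k\le m}\mathcal A_{t_k}\Big)\le-I(b)-\sum_{k<m}H(\rho_k,b).\tag{13}$$

Choose an integer $w'\succeq w$ with $w'=w+O(\sqrt w)$ and $|w'-(t_k-t_j)|\ge\sqrt w$ for all $j<k$. Replace the windows by $J_k=(t_k-w',t_k]$, keeping the normalization $1/w$ and extending the sample to negative indices if needed. This can only enlarge the alarm events, and it ensures the cell condition of Lemma 3.

Let $F_k(b)=\bigcap_{j\le k}\{\lambda(W_{J_j})\succeq b\}$. We prove by induction on $k$ that, for all thresholds $b$ and levels $z\succeq b$,
$$\limsup\frac2w\log\mathbb P\big(F_{k-1}(b),\,\lambda(W_{J_k})\succeq z\big)\le-\frac{I(b)+I(z)}2-\sum_{j<k}H(\rho_j,b).\tag{14}$$
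For $k=1$ this follows from Lemma 2(b).

For the induction step, write $J=J_k$, $J'=J_{k+1}$, $Q=J\cap J'$ and $\rho=\rho_k$. By localization, it suffices to consider
$$E=F_{k-1}(b)\cap N_J(z)\cap N_Q(y),\qquad E'=E\cap N_{J'}(z'),$$
with $z,z'\succeq b$. Choose $v$ from (8) for $(y,z')$, and $\kappa$ from (9) for $(y,z)$.

The event $E$ depends only on samples up to time $t_k$, so $\mathbb E[1_E\Phi_{J'}^v]=\mathbb E[1_E\Phi_Q^v]$. Lemma 1 gives
$$\mathbb P(E')\le e^{-\frac w2[\phi_1(v,z')-\phi_\rho(v,y)+o(1)]}\,\mathbb P(E).$$
Lemmas 1 and 3 give
$$\mathbb P(E)\le2e^{-\frac w2[\psi_\rho(\kappa,y)-\psi_1(\kappa,z)+o(1)]}\,\mathbb P\big(F_{k-1}(b-\eta\delta)\cap N_J(z)\big).$$
Apply (14) at threshold $b-\eta\delta$ and level $z-\eta\delta$, and let $\delta\to0$. By Lemma 4(c) and (d), the decay exponent of $\mathbb P(E')$ is at least
$$\frac{I(b)+I(z)}2+\sum_{j<k}H(\rho_j,b)+\frac{H(\rho,b)+I_\rho(y)-I(z)}2+\frac{H(\rho,b)+I(z')-I_\rho(y)}2 .$$
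The terms in $z$ and $y$ cancel. Since $I$ is monotone, this proves (14) for $k+1$. Taking $k=m$ and $z=b$ gives (13).

### Proof of Proposition 1

By (13), only the lower bound remains. Let $J,J'$ be the two windows and $Q=J\cap J'$. By symmetry and conditional independence,
$$\mathbb P(\mathcal A_t\cap\mathcal A_{t+n})=\mathbb E\big[\mathbb P(\mathcal A_t\mid x_i,\,i\in Q)^2\big].\tag{15}$$
If $H(\rho,b)=I(b)$, Jensen's inequality finishes the proof.

Otherwise, take $z\succ b$ close to $b$, so that $H(\rho,z)<I(z)$. Take $y$ and $\sigma$ from Lemma 4(b), and define a probability measure by
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\frac{1_{N_Q(y)}}{\mathbb P(N_Q(y))}\,\frac{\Phi_J^\sigma\,\Phi_{J'}^\sigma}{(\Phi_Q^\sigma)^2}.$$
Under $\widetilde{\mathbb P}$, each unshared block is a mixture of Gaussian samples with covariance $I_p+(\sigma-1)uu^\top$. So both window matrices have bounded norm with probability tending to one. On that event the density is $e^{O(w)}$, so their spectral measures still converge to $\mu_1$. Also, $\lambda(W_J)\ge\lambda(W_Q)$ stays away from zero.

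For a level $z'\ne z$, put $\Delta(v)=\phi_1(v,z')-\phi_\rho(v,y)$. The ratio $\Phi_J^v/\Phi_Q^v$ has conditional mean one, so Lemma 1 gives
$$\widetilde{\mathbb P}(N_J(z'))\le\exp\{\tfrac w2[\Delta(\sigma)-\Delta(v)+o(1)]\}.$$
The quantity $\sigma^2\Delta'(\sigma)$ equals $z'-z$ if $\sigma\succeq A_1(z')$, and $\zeta_\rho(\sigma)-y$ otherwise. It is nonzero in both cases, since $A'\prec\sigma\prec B'$. Thus some $v$ makes the bound exponentially small.

Fix $\epsilon>0$. By compactness, for small $\delta$ both extreme eigenvalues are within $\epsilon$ of $z$ with $\widetilde{\mathbb P}$-probability tending to one. For small $\epsilon$, both windows then alarm. Undo the change of measure using Lemmas 1 and 2(b), and let $\epsilon\to0$. The decay exponent of (15) is at most
$$I_\rho(y)+2[\phi_1(\sigma,z)-\phi_\rho(\sigma,y)]=I(z)+H(\rho,z).$$
Finally, let $z\to b$. ∎

### Proof of Proposition 2

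By Jensen's inequality, (15) is nondecreasing in $|Q|$, so $H$ is nonincreasing in $\rho$. Continuity and Lemma 4(a) then give a critical value $\rho_c\le\gamma/\theta^2$.

Take $\rho=\gamma/\theta^2$. Then $\bar y=e_\rho=\rho(1+\theta)^2$, and $\sigma=A'=B'=B$ there. Thus $h(\bar y)=I(b)$ and $h'(\bar y)=0$. The right side of (1) is a monic quadratic with constant term $(\gamma-\rho)b$. Its other root is therefore
$$y_2=(\theta-1)(1+\rho\theta).$$
For $T_2$ we have $y_2<0$, so $h$ decreases on $(0,\bar y]$ and $H=I$. For $T_1$, $H=I$ exactly when $y_2\le\bar y$. This inequality simplifies to $\theta-1\le\rho(1+3\theta)$, which is (2).

Finally, let $\theta\ge1$ and $\rho\le\gamma/\theta^2$. Then $b-2d\ge b-d(1+\theta)=\bar y$. As $b\to\infty$, $h(b-2d)\le\log b+O(1)$ uniformly in $\rho$, whereas $I(b)/b\to1$. So $\rho_c=0$ for large $b$. ∎

### Proof of Proposition 3

Inequality (3) follows from (13) and Proposition 1.

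For any $k$, apply Proposition 1 to windows $k$ and $k+1$ in dimension $p-m+2$. Then add the other $m-2$ alarms by Lemma 2(a), one dimension at a time. This gives
$$\mathbb P\Big(\bigcap_j\mathcal A_{t_j}\Big)\ge\exp\{-\tfrac w2[(m-1)I(b)+H(\rho_k,b)]-o(w)\}.$$
If every $\rho_k\le\rho_c$, this matches (13), with exponent $mI(b)$. If some $\rho_k>\rho_c$, the exponent in this lower bound is strictly smaller than $mI(b)$. ∎

### Proof of Proposition 4

Write $A=A_1(b)$, $B=B_1(b)$, and
$$\sigma_0=\frac2{1/A+1/B}=\frac{2b}{b+1-\gamma}=r\sqrt b .$$

*Upper bound.* Apply (13) to $m+1$ equally spaced windows, with $d=L/m$. The decay exponent of $P_n$ is at least $L\,H(1-d,b)/d$.

For small $d$, Lemma 4(a) and (b) give $H=h(y)$, where $y$ is a root of the quadratic in (1). As $d\to0$, the roots tend to $b$ and $\gamma-1$. The second is not a limit of levels, so $y\to b$. By (11), $\sigma\to\sigma_0$. Expanding $h(b-d\sigma)$ gives
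$$\frac{H(1-d,b)}d\to\sigma_0\,\frac{b+1-\gamma}b-2+\log b-2\log\sigma_0=-2\log r .$$
Letting $m\to\infty$ proves the upper bound.

*Lower bound.* Put $d=L$, $\rho=1-d$ and $y=b-d\sigma_0$. For small $L$, $\rho$ is regular and $y\succ e_\rho$ is a level. Let $Q$ be the block common to all $n+1$ windows. Condition on $N_Q(y)$, and let $(Y,u)$ be the extreme eigenpair of $W_Q$; for small $\delta$ we have $Y<b$. Give the other $2n$ samples the covariance $I_p+(\tau-1)uu^\top$, where $\tau\succ\sigma_0/A$ is positive and fixed.

Consider one window. Rotate its $n$ samples outside $Q$ so that only one has a component along $u$. Relative to $u$ and $u^\perp$, its matrix is
$$(Y\oplus W')+(\varrho,\omega)(\varrho,\omega)^\top .$$
Here $\varrho^2\sim\tau\chi_n^2/w$, and $\omega\sim\mathcal N(0,I_{p-1}/w)$ is independent of $W'$. The matrix $Y\oplus W'$ differs by bounded rank from the window matrix before the covariance was altered. The conditioning event has probability at least $e^{-Cw}$. So the spectral measure of $W'$ is close to $\mu_1$, except with superexponentially small probability.

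If $\lambda(W')\succeq b$, interlacing shows that the window alarms. (For $T_2$, the matrix $Y\oplus W'$ then has two eigenvalues at most $b$.) Otherwise, by the rank-one determinant formula, the window alarms whenever
$$\frac{\varrho^2}{b-Y}+\omega^\top(b-W')^{-1}\omega\succ1.\tag{16}$$
The first term concentrates near $\tau/\sigma_0$. The second term, multiplied by $\eta$, equals $\omega^\top|b-W'|^{-1}\omega$. Truncating $|b-x|^{-1}$ and using chi-square concentration shows that this is at least $\eta(1-1/A)-\epsilon$, for any fixed $\epsilon>0$, except with exponentially small probability. Since $\tau/\sigma_0\succ1/A$, condition (16) follows for small $\epsilon$ and $\delta$. By a union bound, all $n+1$ windows alarm with probability tending to one.

The log-likelihood ratio of the $2n$ altered samples is $n(\tau-1-\log\tau)+o(w)$ in probability. Use Lemma 2(b) and let $\tau\to\sigma_0/A$. The decay exponent of $\mathbb P(\mathcal A_t)P_n$ is at most
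$$I_{1-d}(b-d\sigma_0)+2d\Big(\frac{\sigma_0}A-1-\log\frac{\sigma_0}A\Big).$$
By (6) and $AB=b$, this equals
$$I(b)+d\log(b/\sigma_0^2)+O(d^2)=I(b)-2L\log r+O(L^2).$$
This proves the lower bound. ∎

### Proof of Corollary 1

Each rule stops at the first occurrence of a fixed pattern that spans $N=O(w)$ samples. Let $\pi$ be the probability of that pattern. A union bound shows that the mean stopping time is at least $1/(2\pi)$. Disjoint spans are independent, so it is at most $N/\pi$. Its logarithm is therefore $-\log\pi+O(\log w)$, and Propositions 3 and 4 give (a) and (b). ∎
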